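\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\CH}{\mathcal H}
\newcommand{\CF}{\mathcal F}
\newcommand{\CJ}{\mathcal J}
\newcommand{\vp}{\varphi}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cum}{Cum}
\DeclareMathOperator{\Cat}{Cat}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Cumulants of closed walks of any fixed length and free energy of walk models on Erd\H os--R\'enyi random graphs with large interaction radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random graphs on $N$ vertices with edge probabilities $(c/N)\vp((i-j)/R)$, where $\vp$ is a continuous integrable profile, $N,c,R\to\infty$ and $c,R=o(N)$. Khorunzhiy found the limiting cumulants of the numbers of non-closed walks and of closed $3$-step walks in this ensemble. We find the leading term of every cumulant of the number of closed $q$-step walks, for every fixed $q\ge4$ and in all regimes of the degree parameter $d=cR/N$. For odd $q\ge5$, the threshold above which tree-type diagrams dominate depends on the order of the cumulant. We deduce a necessary and sufficient condition for the central limit theorem.

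We also prove that the free energy itself converges for every repulsive coupling. This is shown for non-closed and even closed walks when $d\to\infty$, and for odd closed walks when $d^{q-1}/R\to\infty$. The limit is determined by one integral equation, at all repulsive couplings in the first two cases and below an explicit bound in the third. Its expansion at zero is the series of tree-type diagrams. For odd $q\ge5$ this holds even in a range where all normalized cumulants of high order diverge.
\end{abstract}

\section{Introduction}

Powers of an adjacency matrix count walks, so walk counts belong both to the theory of random graphs and to that of random matrices. Let $A$ be the adjacency matrix of a graph on $\{1,\dots,N\}$ whose edges $\{i,j\}$ are present independently with probabilities $(c/N)\vp((i-j)/R)$. Here $R$ is the interaction radius, and the mean degree is of order $d=cR/N$. The variables
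\[
X^{(q)}=\Tr A^q,\qquad Y^{(q)}=\sum_{i,j}(A^q)_{ij} \tag{1.1}
\]
count closed and non-closed $q$-step walks. The logarithms of their Laplace transforms give the free energies of exponential random graph models.

For the classical graph $G(N,p)$, Khorunzhiy \cite{K08} developed a diagram technique and obtained limits of normalized cumulants of these variables in dense, dilute and sparse regimes. In \cite{K24} he treated the case $1\ll R\ll N$. The main theorems of that paper give the limiting cumulants of $Y^{(q)}$ in three regimes determined by $d$, and those of $X^{(3)}$ in three regimes determined by $d^2/R$. The limits are sums over tree-type diagrams. Closed walks of length $q\ge4$ are not treated there, and the relation of the limits to the free energy is formal.

Gaussian fluctuations of $\Tr A^q$ have been studied by Diaconu \cite{D} for large even powers in $G(N,p)$, and by Zhu and Zhu \cite{ZZ} for profiles with a graphon limit, which corresponds to $R\asymp N$. The latter authors find the threshold $d^{q/2}\asymp N$ in the variance of even powers. For odd $q$, they obtain a non-degenerate limit when $d$ is at least of order $N^{2/(q+1)}$; see Theorem 3.17 and Remark 3.18 of \cite{ZZ}. When $R=o(N)$, the limiting graphon is zero.

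We improve the main theorems of \cite{K24} in two directions. First, we determine the leading term of $\Cum_k(X^{(q)})$ for all fixed $q\ge4$ and $k\ge1$, in all regimes of $d$. For odd $q\ge5$, the division into three regimes known for triangles fails. If $d=R^\sigma$ and $k\ge2$, then tree-type diagrams dominate the $k$-th cumulant exactly when
\[
\sigma>\sigma_k=\frac{2(k-1)}{k(q+1)-4}. \tag{1.2}
\]
These thresholds increase strictly from $1/(q-1)$ towards $2/(q+1)$. They occur in $G(N,p)$ as well, and we have not found them in the literature.

Second, we prove that the free energy converges at every repulsive coupling. We do this in the first regime of each of Theorems 2.1--2.3 of \cite{K24}, and in the corresponding regime for longer closed walks. The expansion of the limit at zero is the tree-type series. For odd $q\ge5$ and $1/(q-1)<\sigma<2/(q+1)$, this cannot be obtained by passing to the limit in the cumulants, because those of high order diverge.

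The second result rests on the mean-field approximation. Its validity for lower tails of subgraph counts in $G(N,p)$, in the optimal range of $p$, is a theorem of Kozma and Samotij \cite{KS}. Kwan and Pham \cite{KP} have settled the critical window for strictly 2-balanced graphs. We need a version with unequal edge probabilities and interactions of several sizes, and we include a short proof. It uses the conditioning on a random set of coordinates from \cite{KS} and the idea of approximating the gradient of the Hamiltonian from \cite{CD,Au}. For $G(N,p)$, the resulting variational problem was studied by Zhao \cite{Zh}. We do not treat the free energy for bounded $d$, or for odd $q$ with bounded $d^{q-1}/R$.

Section 2 contains the main statements. Section 3 sets up the diagrams, and Sections 4 and 5 find the leading ones for even and odd $q$. Limit laws are derived in Section 6, and the leading diagrams are enumerated in Section 7. Section 8 deals with the free energy.

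\section{Main results}

Let $\vp:\bR\to(0,1]$ and $w:\bR\to[1,\infty)$ be even continuous functions, and put
\[
h_m=w^m\vp,\qquad V_m=\int h_m(x)\,dx,\qquad m\ge0 .
\]
We assume throughout that $h_m(x)\le\bar h_m(|x|)$ for every $m$, where $\bar h_m$ is bounded, non-increasing and integrable on $[0,\infty)$. This covers the choice $\vp=e^{-\psi^2}$, $w=1+\alpha\psi^2$ of \cite{K24}, for which each $h_m$ is integrable and eventually decreasing.

For a function $u$ on $\bR$, write $u_{ij}=u((i-j)/R)$. Let $a_{ij}=a_{ji}$, $1\le i<j\le N$, be independent Bernoulli variables with means $p\vp_{ij}$, where $p=c/N$, and let $a_{ii}=0$. We define $X^{(q)}$ and $Y^{(q)}$ by (1.1) with $A_{ij}=w_{ij}a_{ij}$. All limits are taken with $q$ and $k$ fixed and
\[
N,c,R\to\infty,\qquad c=o(N),\qquad R=o(N). \tag{2.1}
\]
We put
\[
d=pR=\frac{cR}N,\qquad \Lambda=\frac{Nd^3}{R}=\frac{c^3R^2}{N^2}.
\]
The mean numbers of edges and of triangles are of orders $cR=Nd$ and $\Lambda$.

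To each model we attach a scale $B$ and a functional $\CH$ on even functions:
\[
\begin{array}{l|l|l}
\text{model}&B&\CH(u)\\ \hline
Y^{(q)}&d^{q-1}&\big(\int wu\big)^q\\[2pt]
X^{(q)},\ q\text{ odd}&d^{q-1}/R&(wu)^{*q}(0)\\[2pt]
X^{(q)},\ q=2r&d^{r-1}+d^{q-1}/R&\theta\Cat_r\big(\int w^2u\big)^r+(1-\theta)(wu)^{*q}(0)
\end{array} \tag{2.2}
\]
Here $*$ denotes convolution and $\Cat_r$ is the Catalan number. Whenever the last line is used, we assume that the limit $\theta=\lim R/(R+d^r)\in[0,1]$ exists. This is always true along a subsequence.

Let $\CH'(u)$ be the functional derivative of $\CH$. The derivative of $(\int w^ju)^n$ is $nw^j(\int w^ju)^{n-1}$, and that of $(wu)^{*q}(0)$ is $qw\cdot(wu)^{*(q-1)}$. Define a formal power series $v_z=\sum_{j\ge0}v_j(x)z^j$ and numbers $\CF_k>0$ by
\[
v_z=\vp\,\exp\{2z\CH'(v_z)\},\qquad
\CH(v_z)=\sum_{k\ge1}\CF_k\frac{z^{k-1}}{(k-1)!}. \tag{2.3}
\]
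The first equation determines the $v_j$ recursively. For example, $\CF_1=\CH(\vp)$ and $\CF_2=2\int\vp\,\CH'(\vp)^2$. For $Y^{(q)}$ and $X^{(3)}$, Lemma 7.1 identifies the $\CF_k$ with the sums over maximal tree-type diagrams, which are the limits in the first regime of Theorems 2.1--2.3 of \cite{K24}.

In the next two theorems, $D$ runs over the finite set of connected $k$-diagrams. The number of edges $E(D)$, the cyclomatic number $\beta(D)$ and the weight $\omega(D)>0$ are defined in Section 3.

\medskip
{\bf Theorem 2.1.} {\it Let $q\ge4$ be even and $k\ge1$.

i) If $d\to\infty$, then
\[
\frac1{cR}\Cum_k\big(X^{(q)}/B\big)\to\CF_k .
\]

ii) If $d\to s\in(0,\infty)$, then
\[
\frac1{cR}\Cum_k(X^{(q)})\to\sum_{D:\ \beta(D)=0}s^{E(D)-1}\omega(D).
\]

iii) If $d\to0$, then $\Cum_k(X^{(q)})/(cR)\to2^{k-1}V_{kq}$.}

\medskip
For odd $q$ and odd $\ell$ with $3\le\ell\le q$, put
\[
\Delta_{k,\ell}=(2\ell)^{k-1}\binom{q}{(q-\ell)/2}^{k}\,V_2^{k(q-\ell)/2}\,h_k^{*\ell}(0). \tag{2.4}
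\]
Let $\Delta_2=\Delta_{2,3}+\Delta_{2,5}+\dots+\Delta_{2,q}$, and let $\Delta_k=\Delta_{k,3}$ for $k\ge3$. Let $\tau_q(x,y)$ be the trace of the $q$-th power of the symmetric $3\times3$ matrix with zero diagonal and off-diagonal entries $w(x)$, $w(y)$, $w(x-y)$. If $w\equiv1$, then $\tau_q=2^q-2$.

\medskip
{\bf Theorem 2.2.} {\it Let $q\ge5$ be odd.

i) If $d\to\infty$, then $\bE X^{(q)}=(1+o(1))\,cR\,B\,\CF_1$, and for every $k\ge2$
\[
\Cum_k(X^{(q)})=(1+o(1))\Big(cR\,B^k\,\CF_k+\Lambda\,d^{k(q-3)/2}\Delta_k\Big). \tag{2.5}
\]

ii) If $d\to s\in(0,\infty)$, then for every $k\ge1$
\[
\frac1\Lambda\Cum_k(X^{(q)})\to\sum_{D:\ \beta(D)=1}s^{E(D)-3}\omega(D).
\]

iii) If $d\to0$, then for every $k\ge1$}
\[
\frac1\Lambda\Cum_k(X^{(q)})\to\frac16\iint\tau_q(x,y)^k\,\vp(x)\vp(y)\vp(x-y)\,dx\,dy .
\]

{\it Remark 1.} The ratio of the orders of the second and first terms in (2.5) is $R^{k-1}/d^{(k(q+1)-4)/2}$. So if $d=R^\sigma$ with $0<\sigma<1$, then $\Cum_k(X^{(q)}/B)/(cR)$ tends to $\CF_k$, to $\CF_k+\Delta_k$ or to $+\infty$, according as $\sigma>\sigma_k$, $\sigma=\sigma_k$ or $\sigma<\sigma_k$. For $q=5$, the thresholds (1.2) are $\frac14,\frac27,\frac3{10},\dots$, with limit $\frac13$.

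{\it Remark 2.} Both theorems hold for $G(N,p)$ with $p\to0$, with the same proofs. One takes $R=N$ and $\vp=w=1$, and replaces $\bR$ by a circle of length one, so that $\omega(D)=1$. This case overlaps in part with \cite{K08,ZZ}.

\medskip
We turn to the free energy. Let $Z$ be either $Y^{(q)}$ with $q\ge2$ or $X^{(q)}$ with $q\ge3$. Put $I(t)=t\log t-t+1$ and
\[
f_N(g)=-\frac1{cR}\log\bE\,e^{-gZ/B},\qquad
\CJ_g(u)=g\CH(u)+\frac12\int\vp\,I(u/\vp).
\]
Let $g_*=\infty$ for non-closed walks and for even closed walks. For odd closed walks let
\[
g_*=\big(2q(q-1)V_1^{q-2}\sup h_2\big)^{-1}.
\]

{\bf Theorem 2.3.} {\it Assume that $B\to\infty$.

i) For every $g\ge0$, $f_N(g)$ converges to a finite limit $f(g)$. For every $g<0$, $f_N(g)\to-\infty$.

ii) For $0\le g<g_*$, the equation
\[
u=\vp\,\exp\{-2g\CH'(u)\} \tag{2.6}
\]
has exactly one even solution $u_g$ with $0\le u_g\le\vp$. It minimizes $\CJ_g$ over all even $u$ with $0\le u\le\vp$, and $f(g)=\CJ_g(u_g)$.

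iii) For every $n$, as $g\downarrow0$,
\[
f(g)=\sum_{k=1}^n(-1)^{k-1}\CF_k\frac{g^k}{k!}+O(g^{n+1}). \tag{2.7}
\]
If $w$ is bounded, then $f|_{[0,g_*)}$ extends analytically to a neighbourhood of $[0,g_*)$.}

\medskip
{\it Remark 3.} We have $f_N^{(k)}(0)=(-1)^{k-1}\Cum_k(Z/B)/(cR)$. Take $Z=X^{(q)}$ with odd $q\ge5$, $w\equiv1$, and $d=R^\sigma$ with $1/(q-1)<\sigma<2/(q+1)$. By Remark 1, $|f_N^{(k)}(0)|\to\infty$ for all large $k$. Nevertheless $f_N$ converges on $[0,g_*)$ to an analytic function.

{\it Remark 4.} For $Z=Y^{(q)}$ and $w\equiv1$, the theorem gives, for all $g\ge0$,
\[
f(g)=\tfrac12(V_0-y)-(q-1)gy^q,\qquad\text{where } y=V_0\,e^{-2gqy^{q-1}},\quad y>0 .
\]
The radius of convergence $g_0=(2eq(q-1)V_0^{q-1})^{-1}$ of the tree-type series was found in \cite[Section 8]{K24}. It does not mark a phase transition: $f$ is analytic at $g_0$, and the limit is infinite on both sides of $-g_0$.

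\section{Diagrams and their contributions}

\subsection{Cumulants and connected diagrams}

A {\it $k$-diagram} $D$ is an ordered $k$-tuple of closed $q$-step walks without loops, considered up to a common relabelling of the vertices. Each walk has a starting point and a direction, and is called an {\it element} of $D$. The diagram is {\it connected} if its elements cannot be split into two non-empty groups with no common edge.

Let $D$ be connected. The edges used by $D$ form a simple connected graph with $V$ vertices, $E$ edges and cyclomatic number $\beta=E-V+1$. Let $m(e)$ be the total number of steps along the edge $e$. The {\it order} and the {\it weight} of $D$ are
\[
\Omega(D)=NR^{V-1}p^E=Nd^ER^{-\beta},\qquad
\omega(D)=\int\prod_{e=\{s,t\}}h_{m(e)}(x_s-x_t)\Big|_{x_1=0}dx_2\cdots dx_V .
\]
The following expansion is that of \cite[Sections 3 and 4]{K24}. We prove it under our assumptions.

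\medskip
{\bf Lemma 3.1.} {\it We have $0<\omega(D)<\infty$ and}
\[
\Cum_k(X^{(q)})=(1+o(1))\sum_{D\ \mathrm{connected}}\Omega(D)\,\omega(D). \tag{3.1}
\]

{\it Proof.} Expand the cumulant by multilinearity over $k$-tuples of closed walks in $\{1,\dots,N\}$. A non-connected tuple contributes zero, by independence.

For a connected tuple, take out the factor $\prod_ew_e^{m(e)}$ and express the mixed cumulant through moments. The trivial partition gives $\prod_ep\vp_e$. In any other partition some edge occurs in two blocks, which gives an additional factor at most $p$. Hence the tuples with diagram $D$ contribute
\[
(1+O(p))\,p^E\sum_{i_1,\dots,i_V\ \mathrm{distinct}}\ \prod_{e=\{s,t\}}h_{m(e)}\Big(\frac{i_s-i_t}R\Big).
\]

Substitute $i_1=\lceil Ny\rceil$ and $i_s=i_1+\lfloor Rx_s\rfloor$. The sum divided by $NR^{V-1}$ becomes an integral over $(0,1)\times\bR^{V-1}$. Since $R\to\infty$ and $R=o(N)$, its integrand converges almost everywhere to that of $\omega(D)$. Bound the factors on a spanning tree by $\bar h_{m(e)}((|x_s-x_t|-1)_+)$ and the other factors by constants. This is an integrable majorant, so dominated convergence applies. There are finitely many diagrams and all leading terms are positive, which gives (3.1). $\Box$

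\medskip
We will use the same Riemann sum argument for other continuous functions bounded by some $h_m$.

\subsection{Adding one element}

An element is a {\it cycle} if it has $q$ distinct vertices. It is a {\it double tree} if its graph is a tree and each edge is crossed twice. It is an {\it $\ell$-crown} if its graph has exactly one cycle, this cycle has length $\ell$, the edges of the cycle are crossed once, and all other edges are crossed twice. A $q$-crown is a cycle.

\medskip
{\bf Lemma 3.2.} {\it Let $E$ and $\beta$ refer to the graph of one element.

a) If $\beta=0$, then $q$ is even and $E\le q/2$, with equality only for double trees.

b) Always $E\le q$, and $(E,\beta)=(q,1)$ only for cycles.

c) If $\beta=1$ and the cycle has length $\ell$, then $E\le(q+\ell)/2$, with equality only for $\ell$-crowns.}

\medskip
{\it Proof.} A closed walk crosses each bridge of its graph an even number of times. This gives (a) and (c). In (b), $(E,\beta)=(q,1)$ implies $V=q$. $\Box$

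\medskip
{\bf Lemma 3.3.} {\it Let an element $\gamma$ share an edge with a connected graph $G$. Suppose that adding $\gamma$ to $G$ creates $e$ new edges and increases the cyclomatic number by $b$.

a) We have $e\le q-1$. If $(e,b)=(q-1,1)$, then $\gamma$ is a cycle that meets $G$ in exactly one edge and its endpoints.

b) If $b=0$, then the new edges form trees, each attached to $G$ at one vertex. The steps of $\gamma$ along $G$ form a closed walk of some length $l\ge2$ with $l\equiv q \pmod 2$. Moreover $e\le(q-l)/2$, with equality only if each new edge is crossed twice.}

\medskip
{\it Proof.} At least one step lies in $G$, so $e\le q-1$. The number of new vertices is $e-b$. If it equals $q-2$, then all positions of $\gamma$ other than the two ends of that step are distinct new vertices. This proves (a).

If $b=0$, contracting $G$ to a point turns $G\cup\gamma$ into a tree. So the new edges form pendant trees, and each of these edges is crossed a positive even number of times. Removing the excursions into the trees leaves a closed walk. This proves (b). $\Box$

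\medskip
The elements of a connected diagram can be listed, starting from any prescribed one, so that each shares an edge with the union of the earlier ones. For such a list $\gamma_1,\dots,\gamma_k$, with the numbers $(e_i,b_i)$ of Lemma 3.3,
\[
\Omega(D)=\Omega(\gamma_1)\prod_{i=2}^kd^{e_i}R^{-b_i}. \tag{3.2}
\]
We call the $i$-th addition {\it cyclic} if $b_i\ge1$ and {\it acyclic} otherwise. When $d\to\infty$, a cyclic addition contributes $d^{q-1}/R$ if $(e_i,b_i)=(q-1,1)$, and $o(d^{q-1}/R)$ in all other cases.

We say that $D$ is of {\it tree type} if each element is a cycle or a double tree and, in some list, each element after the first meets the union of the earlier ones in exactly one edge and its endpoints. Equivalently, $D$ arises from disjoint cycles and double trees by identifying edges so that the element--edge incidence graph is a tree, with no further identification of vertices. For $Y^{(q)}$ we use the same definition, with self-avoiding $q$-step walks as elements. For $Y^{(q)}$ and $X^{(3)}$, these are the maximal tree-type diagrams of \cite{K24}.

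\section{Cumulants of closed walks of even length}

{\it Proof of Theorem 2.1.} Let $q=2r$ and $d\to\infty$. By Lemma 3.2, the first factor in (3.2) equals $Nd\cdot d^{r-1}$ for a double tree and $Nd\cdot d^{q-1}/R$ for a cycle. For any other element it is $o(NdB)$.

By Lemma 3.3(b), an acyclic addition contributes at most $d^{r-1}$. It contributes $o(d^{r-1})$ unless $l=2$ and each new edge is crossed twice. In that case the added element is a double tree that meets the earlier ones in one edge and its endpoints. Cyclic additions were described after (3.2).

Thus every addition contributes at most $B$, and $\Omega(D)=o(NdB^k)$ unless $D$ is of tree type. A tree-type diagram with $j(D)$ double trees satisfies
\[
\frac{\Omega(D)}{NdB^k}=\Big(\frac{d^{r-1}}B\Big)^{j(D)}\Big(\frac{d^{q-1}}{RB}\Big)^{k-j(D)}\to\theta^{j(D)}(1-\theta)^{k-j(D)} .
\]
Part (i) follows from Lemma 3.1 and Lemma 7.1 below.

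If $d\to s\in(0,\infty)$, then $\Omega(D)\asymp NR^{-\beta}$. The diagrams with $\beta=0$ dominate, which gives (ii).

If $d\to0$, the diagrams with $E=1$ dominate. Each has order $Nd$ and weight $V_{kq}$. There are $2^{k-1}$ of them, since every element after the first may start at either end of the edge. This gives (iii). $\Box$

\section{Cumulants of closed walks of odd length}

\subsection{Leading diagrams}

Let $q\ge5$ be odd and $k\ge2$. An {\it $\ell$-sunflower} is a diagram whose elements are $\ell$-crowns that have the same cycle and are otherwise vertex-disjoint. For $k=2$, such configurations are familiar from variance computations for Wigner-type matrices \cite{AZ,ZZ}.

Put $M=N/R$ and $\lambda_\ell=d^{(q-\ell)/2}$. An $\ell$-sunflower has order $Md^\ell\lambda_\ell^k=Md^q\lambda_\ell^{k-2}$. Call it {\it principal} if $\ell=3$ or $k=2$. The orders of tree-type diagrams and of principal sunflowers are, respectively,
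\[
T_k=Md^qB^{k-1}=cR\,B^k,\qquad S_k=Md^q\lambda_3^{k-2}=\Lambda\,d^{k(q-3)/2}.
\]
The two families are disjoint, since $\beta=k$ in the first and $\beta=1$ in the second.

\medskip
{\bf Lemma 5.1.} {\it Let $d\to\infty$. If a connected diagram $D$ is neither of tree type nor a principal sunflower, then $\Omega(D)=o(T_k+S_k)$.}

\medskip
{\it Proof.} Every closed walk of odd length contains an odd cycle. Let $\ell$ be the least length of an odd cycle contained in the graph of a single element of $D$. In an acyclic addition, the closed walk of Lemma 3.3(b) has odd length, so $l\ge\ell$. Hence an acyclic addition contributes at most $\lambda_\ell$ to (3.2). A cyclic one contributes at most $B$. By passing to subsequences, it suffices to treat two cases.

{\it Case 1: $\lambda_3=O(B)$.} Then $B\to\infty$, and every addition contributes $O(B)$. If some element is not a cycle, put it first. By Lemma 3.2 its order is $o(Md^q)$, so $\Omega(D)=o(T_k)$.

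If all elements are cycles, then no element crosses an edge twice. An acyclic addition therefore has $e=0$ and contributes $1=o(B)$. So $\Omega(D)=o(T_k)$ unless every addition has $(e,b)=(q-1,1)$, and in that case $D$ is of tree type.

{\it Case 2: $B=o(\lambda_3)$.} Put first an element $\gamma_1$ whose graph contains an $\ell$-cycle. If its cyclomatic number is at least two, then
\[
\Omega(\gamma_1)\le Md^q/R=MdB=o(Md^{(q-1)/2}).
\]
Together with Lemma 3.2(c), this shows that $\Omega(\gamma_1)=o(Md^\ell\lambda_\ell)$ unless $\gamma_1$ is an $\ell$-crown. For an $\ell$-crown, $\Omega(\gamma_1)=Md^\ell\lambda_\ell$.

Let $j$ be the number of cyclic additions and put $t=j/(k-1)$. Using $d^\ell\lambda_\ell^2=d^q$, we obtain for large $N$
\[
\Omega(D)\le Md^\ell\lambda_\ell^{k-j}B^j
=\Big(S_k\,(\lambda_\ell/\lambda_3)^{k-2}\Big)^{1-t}\Big(T_k/\lambda_\ell\Big)^{t}. \tag{5.1}
\]
The right-hand side is at most $T_k+S_k$. Suppose that $\Omega(D)$ is not $o(T_k+S_k)$. Then $\gamma_1$ is an $\ell$-crown, and every addition attains its bound. We examine the possible values of $j$.

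If $0<j<k-1$, then $k\ge3$ and $0<t<1$. Since $q>3$, either $\ell>3$ or $\ell<q$. Accordingly $\lambda_\ell/\lambda_3\to0$ or $\lambda_\ell\to\infty$, and (5.1) is $o(T_k+S_k)$. This is a contradiction.

If $j=k-1$, then (5.1) forces $\ell=q$. So $\gamma_1$ is a cycle, and $D$ is of tree type by Lemma 3.3(a).

If $j=0$, then (5.1) forces $\ell=3$ or $k=2$. The graph of $D$ has only one cycle, that of $\gamma_1$. The steps of each later element along old edges form a closed walk of odd length $\ell$, which must go once round this cycle. The remaining steps cross the edges of new pendant trees twice. So $D$ is a principal sunflower. $\Box$

\subsection{Proof of Theorem 2.2}

Let $d\to\infty$. For $k=1$, the cycle is the only leading diagram, by Lemma 3.2. Its weight is $h_1^{*q}(0)=\CF_1$. For $k\ge2$, Lemmas 3.1 and 5.1 reduce (2.5) to the evaluation of the total weights of tree-type diagrams and of principal sunflowers. These are $\CF_k$ and $\Delta_k$, by Lemmas 7.1 and 7.2.

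Every diagram has $\beta\ge1$. If $d\to s\in(0,\infty)$, those with $\beta=1$ dominate. Their orders are $\Lambda d^{E-3}$, which gives (ii).

If $d\to0$, the leading diagrams are those whose graph is a triangle. A closed walk of odd length on a triangle uses all three edges, so any $k$ such walks form a connected diagram. On a labelled triangle with vertices at $0,x,y$, the weighted sum over one walk is $\tau_q(x,y)$. Each diagram has six labellings, which gives (iii). $\Box$

\section{Limit theorems for the number of closed walks}

{\bf Theorem 6.1.} {\it Let $q\ge4$. If $q$ is even, then
\[
\frac{X^{(q)}-\bE X^{(q)}}{\sqrt{\operatorname{Var}X^{(q)}}}\ \to\ \mathcal N(0,1)\quad\text{in distribution} \tag{6.1}
\]
along every sequence satisfying (2.1). If $q$ is odd, then (6.1) holds if and only if $\Lambda\to\infty$.}

\medskip
{\bf Theorem 6.2.} {\it Let $q\ge5$ be odd and $\Lambda\to\Lambda_0\in[0,\infty)$. Then for all real $t$,
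\[
\bE e^{itX^{(q)}}\to\exp\Big\{\frac{\Lambda_0}6\iint\big(e^{it\tau_q(x,y)}-1\big)\vp(x)\vp(y)\vp(x-y)\,dx\,dy\Big\}.
\]
Moreover $\bP(X^{(q)}=0)\to e^{-\nu}$, where $\nu=\Lambda_0\vp^{*3}(0)/6$. In particular, if $w\equiv1$, then $X^{(q)}/(2^q-2)$ is asymptotically Poisson with mean $\nu$.}

\medskip
{\it Proof of Theorem 6.2.} Here $d^3=\Lambda R/N\to0$. The graph of a closed $q$-step walk is either a triangle or has $E\ge4$ and $\beta\ge1$. The mean number of walks of the second kind present in the random graph is $O(\Lambda d)=o(1)$. So, with probability tending to one, $X^{(q)}$ is the sum of $\tau_q$ over the triangles present.

We use the following case of \cite[Theorem 2]{AGG}. Let $(\chi_\alpha)$ be indicators, and suppose that each $\chi_\alpha$ is independent of the family indexed outside a set $\mathcal N_\alpha\ni\alpha$. Then the total variation distance between $(\chi_\alpha)$ and independent Poisson variables with the same means is at most an absolute constant times
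\[
\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha}\bE\chi_\alpha\,\bE\chi_{\alpha'}
+\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}\bE\chi_\alpha\chi_{\alpha'} .
\]
Apply this to the indicators of triangles, with $\mathcal N_\alpha$ the set of triangles that share an edge with $\alpha$. The bound is $O(\Lambda p^2R)=O(\Lambda pd)=o(1)$. For independent Poisson variables, both assertions follow from the convergence of Riemann sums. $\Box$

\medskip
{\it Proof of Theorem 6.1.} We may pass to a subsequence along which $d$ converges in $[0,\infty]$ and, for even $q$, $\theta$ exists. All constants in Theorems 2.1 and 2.2 are positive. Hence for $k\ge3$ the ratio $\Cum_k/\Cum_2^{k/2}$ is $O((cR)^{1-k/2})$ for even $q$, and $O((cR)^{1-k/2}+\Lambda^{1-k/2})$ for odd $q$. In the case of (2.5), we compare each of the two terms with its own value at $k=2$. The method of moments gives (6.1) under the stated conditions.

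If $q$ is odd and $\Lambda\not\to\infty$, then by Theorem 6.2 the law of $X^{(q)}$ has, along a subsequence, an atom of mass bounded below. This excludes (6.1). $\Box$

\section{Enumeration of leading diagrams}

{\bf Lemma 7.1.} {\it For $Y^{(q)}$, and for $X^{(q)}$ with odd $q$, the sum of $\omega(D)$ over tree-type $k$-diagrams equals $\CF_k$. For $X^{(q)}$ with even $q$, the same holds for the sum of $\theta^{j(D)}(1-\theta)^{k-j(D)}\omega(D)$.}

\medskip
{\it Proof.} The integrand of $\omega(D)$ has a factor $\vp$ for each edge and a factor $w$ for each step. In the even case, we add a factor $\theta$ for each double tree and $1-\theta$ for each cycle. Up to relabelling, there is one self-avoiding walk, one cycle and $\Cat_r$ double trees. So the total weight of one element, with $\vp$ replaced by $u$, is $\CH(u)$.

Fix a root edge with endpoints at $0$ and $x$. Consider the structures obtained by gluing $j\ge0$ labelled elements to it in the tree-type manner. Let $v_z(x)$ be the exponential generating function of their weights, including the factor $\vp(x)$ of the root.

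Such a structure is a set of branches, one for each element that contains the root edge. To specify a branch, we choose the shape of this element, one of its edges, and one of the two ways of laying that edge on the root. We then grow an arbitrary structure from each remaining edge. An element has a starting point and a direction, so different choices give different branches. Summation over the chosen edge amounts to differentiation of $\CH$. Thus the generating function of a branch is $2z\CH'(v_z)$, and the exponential formula gives the first equation of (2.3).

A tree-type diagram consists of element number one with a structure grown from each of its edges. These structures contain $k-1$ elements in total. This gives the second equation of (2.3). $\Box$

\medskip
{\bf Lemma 7.2.} {\it The total weight of $\ell$-sunflowers with $k$ elements is $\Delta_{k,\ell}$.}

\medskip
{\it Proof.} Put $n=(q-\ell)/2$ and label the common cycle. An $\ell$-crown on it is specified by a direction, by $\ell$ rooted plane trees with $n$ edges in total, and by one of $q$ starting steps. The number of such plane forests is $\frac{\ell}{2n+\ell}\binom{2n+\ell}{n}=\frac\ell q\binom qn$. So there are $2\ell\binom qn$ crowns.

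The $2\ell$ symmetries of the cycle act freely on $k$-tuples of crowns. Hence there are $(2\ell)^{k-1}\binom qn^k$ sunflowers. In each of them, the $\ell$ edges of the cycle have multiplicity $k$, and the $kn$ tree edges have multiplicity two. The weight is therefore $h_k^{*\ell}(0)V_2^{kn}$. $\Box$

\section{Limiting free energy}

In this section $B\to\infty$, which implies $d\to\infty$. We write $\KL$ for relative entropy. We use the Gibbs principle
\[
-\log\bE e^{-H}=\min_\mu\{\bE_\mu H+\KL(\mu\|\bP)\}, \tag{8.1}
\]
where the minimum is attained at the measure proportional to $e^{-H}\bP$.

\subsection{A mean-field bound}

The next lemma is a Laplace transform version of the theorem of Kozma and Samotij \cite{KS}, for unequal probabilities. For a vector $x$ and a set $S$ of indices, write $x_S=\prod_{e\in S}x_e$.

\medskip
{\bf Lemma 8.1.} {\it For all $q$, $C_0>0$ and $\eta>0$ there is $\delta>0$ with the following property. Let $(a_e)$ be finitely many independent Bernoulli variables with means $p_e\in(0,1)$. Let $H(x)=\sum_{1\le|S|\le q}J_Sx_S$ with $J_S\ge0$, and suppose that
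\[
\sum_{S\supset T}J_S\,p_{S\setminus T}\le
\begin{cases}C_0,&|T|=1,\\ \delta,&|T|\ge2.\end{cases} \tag{8.2}
\]
Then}
\[
-\log\bE e^{-H(a)}\ge\min_{0\le x_e\le p_e}\Big\{H(x)+\sum_ep_eI(x_e/p_e)\Big\}-\eta\sum_ep_e .
\]

{\it Proof.} We may assume $\delta\le C_0$. Let $\mu$ be the minimizer in (8.1), and put $\xi_e=\sum_{S\ni e}J_Sa_{S\setminus e}$. Under $\mu$, the conditional probability of $a_e=1$ given all other variables is $\phi_e(\xi_e)$, where
\[
\phi_e(t)=\frac{p_e}{p_e+(1-p_e)e^t}.
\]
For $t\ge0$ we have $0\le\phi_e(t)\le p_e$ and $|\phi_e'(t)|\le p_e$. In particular, $\bE_\mu a_S\le p_S$ for every $S$.

Fix $\vep\in(0,1)$. Let $W$ contain each index independently with probability $\vep$, independently of $a\sim\mu$. In the rest of the proof, $\mathsf E$ denotes expectation over $a$ and $W$. Put
\[
\hat\xi_e=\sum_{S\ni e}J_S\,a_{S\setminus e}\,\vep^{1-|S|}\,{\bf 1}\{S\setminus e\subset W\},\qquad x_e=\phi_e(\hat\xi_e)\in[0,p_e].
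\]
The vector $x$ is measurable with respect to $\mathcal G=\sigma(W,(a_e)_{e\in W})$.

{\it Step 1: approximation of $\xi_e$.} Let $|T|<q$ and $e\notin T$. Given $a$, the mean of $\hat\xi_e$ is $\xi_e$. The normalized indicators belonging to $S$ and $S'$ have covariance at most $\vep^{-q}$, and are uncorrelated if $S\cap S'=\{e\}$. Therefore
\[
\mathsf E\,a_T(\xi_e-\hat\xi_e)^2\le\vep^{-q}p_T\sum_{S\ni e}J_S\,p_{S\setminus(T\cup e)}\sum_{S'\ni e,\ |S\cap S'|\ge2}J_{S'}\,p_{S'\setminus(S\cup T)} .
\]
Split the inner sum according to the set $S'\cap(S\cup T)$, which has at least two elements. By (8.2), the inner sum is at most $4^q\delta$. In the same way, the remaining sum over $S$ is at most $2^qC_0$. The Cauchy--Schwarz inequality gives
\[
\mathsf E\,a_T|\xi_e-\hat\xi_e|\le\rho\,p_T,\qquad \rho=(8^q\vep^{-q}C_0\delta)^{1/2}. \tag{8.3}
\]

{\it Step 2: energy.} For $S=\{e_1,\dots,e_n\}$ with $n\le q$, write
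\[
a_S-x_S=\sum_{i=1}^na_{e_1}\cdots a_{e_{i-1}}(a_{e_i}-x_{e_i})\,x_{e_{i+1}}\cdots x_{e_n}.
\]
On the event $S\cap W=\emptyset$, the vector $x$ does not depend on $a_{e_i}$. So in the expectation of the $i$-th term over this event, we may replace $a_{e_i}$ by $\phi_{e_i}(\xi_{e_i})$. By (8.3), this expectation is at most $\rho p_S$ in absolute value.

The complementary event has probability at most $q\vep$, and $x_S\le p_S$. Hence $\mathsf Ea_S\ge\mathsf Ex_S-q(\vep+\rho)p_S$. Since $\sum_SJ_Sp_S\le C_0\sum_ep_e$, we get
\[
\bE_\mu H\ge\mathsf E\,H(x)-qC_0(\vep+\rho)\sum_ep_e . \tag{8.4}
\]

{\it Step 3: entropy.} Put $y_e=\mathsf E(\phi_e(\xi_e)\mid\mathcal G)\in[0,p_e]$. If $e\notin W$, then $y_e$ is the conditional mean of $a_e$ given $\mathcal G$. The relative entropy of Bernoulli$(y)$ with respect to Bernoulli$(p_e)$ is at least $p_eI(y/p_e)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Together with the chain rule, this gives
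\[
\KL(\mu\|\bP)\ge\mathsf E\sum_{e\notin W}p_eI(y_e/p_e).
\]
By (8.3) with $T=\emptyset$, we have $\mathsf E|y_e-x_e|\le\rho p_e$. On $[0,1]$ we have $0\le I\le1$, and $|I(s)-I(t)|\le\vep+C_\vep|s-t|$ for some constant $C_\vep$. Thus
\[
\KL(\mu\|\bP)\ge\mathsf E\sum_ep_eI(x_e/p_e)-(2\vep+C_\vep\rho)\sum_ep_e . \tag{8.5}
\]
Add (8.4) and (8.5), and choose first $\vep$ and then $\delta$ small enough. $\Box$

\subsection{Reduction to a variational problem}

Call a symmetric $N\times N$ matrix $U$ {\it admissible} if $0\le U_{ij}\le\vp_{ij}$. Put $K_{ij}=w_{ij}U_{ij}/R$ and $\tilde K_{ij}=w_{ij}^2U_{ij}/R$. For a graph $F$, let $\hom(F,K)$ be the sum of $\prod_{\{s,t\}\in E(F)}K_{i_si_t}$ over all maps $s\mapsto i_s$ from the vertices of $F$ to $\{1,\dots,N\}$. For the three lines of (2.2), define $\CH_N(U)$ respectively as
\[
\frac1N\sum_{i,j}(K^q)_{ij},\qquad \frac RN\Tr K^q,\qquad
\frac\theta N\sum_F\hom(F,\tilde K)+(1-\theta)\frac RN\Tr K^q,
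\]
where $F$ runs over the rooted plane trees with $r$ edges. Put
\[
\CJ_N(U)=g\CH_N(U)+\frac1{2NR}\sum_{i,j}\vp_{ij}I(U_{ij}/\vp_{ij}).
\]

{\bf Lemma 8.2.} {\it If $g\ge0$, then $f_N(g)=\min_U\CJ_N(U)+o(1)$, where $U$ runs over admissible matrices. If $g<0$, then $f_N(g)\to-\infty$.}

\medskip
{\it Proof.} Call a walk {\it leading} if it is self-avoiding (for $Y^{(q)}$), or a cycle or a double tree (for $X^{(q)}$). The other walks contribute $o(cRB)$ to $\bE Z$. For closed walks this follows from Lemma 3.2. For $Y^{(q)}$ it holds because a non-leading walk has $E<q$ or $\beta\ge1$.

Fix $t\ge1$ and let $0\le U_{ij}\le t\vp_{ij}$. Let $\bP_U$ be the product measure with edge probabilities $pU_{ij}$. The leading walks correspond to the injective maps in $\CH_N(U)$, and the non-injective maps contribute $O(1/R)$. Hence, uniformly in $U$,
\[
\frac{\bE_UZ}{cRB}=\CH_N(U)+o(1),\qquad
\frac{\KL(\bP_U\|\bP)}{cR}=\frac1{2NR}\sum_{i,j}\vp_{ij}I(U_{ij}/\vp_{ij})+O(p+1/R).
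\]
By (8.1), $f_N(g)\le\CJ_N(U)+o(1)$ for every real $g$. With $t=1$, this is the upper bound for $g\ge0$. For $g<0$, take $U_{ij}=t\vp_{ij}$. Then
\[
\limsup f_N(g)\le gt^2\CH(\vp)+\tfrac12V_0I(t),
\]
and the right-hand side tends to $-\infty$ as $t\to\infty$.

For the lower bound, let $g\ge0$. Let $Z_L\le Z$ be the contribution of the leading walks whose steps all have length at most $LR$. Since $a_e^2=a_e$, the variable $H=gZ_L/B$ is a polynomial as in Lemma 8.1. For fixed $L$, its coefficients are $J_S=O(1/B)$. We check (8.2) for a set $T$ of $j\ge1$ edges.

First consider the sets $S\supset T$ that are trees with $n$ edges, where $n=q$ for $Y^{(q)}$ and $n=r$ for $X^{(2r)}$. The set $T$ covers at least $j+1$ vertices, so there are $O(R^{n-j})$ such sets. They contribute $O(d^{n-j}/B)=O(d^{1-j})$.

Next consider the sets $S\supset T$ that are $q$-cycles. If $j<q$, there are $O(R^{q-j-1})$ of them, and they contribute $O(d^{q-j}/(RB))=O(d^{1-j})$. If $j=q$, the contribution is $O(1/B)$.

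So (8.2) holds with a fixed $C_0$ and with $\delta\to0$. Also $\sum_ep_e=O(cR)$. For admissible $U$ we have $H(pU)=g\bE_UZ_L/B$ and
\[
\bE_U(Z-Z_L)\le\bE(Z-Z_L)\le(\vep_L+o(1))\,cRB,
\]
where $\vep_L\to0$ as $L\to\infty$. Lemma 8.1 now gives $f_N(g)\ge\min_U\CJ_N(U)-g\vep_L-o(1)$. Let $L\to\infty$. $\Box$

\subsection{Solution of the variational problem}

In this subsection $0\le g<g_*$, and $g/g_*$ means $0$ if $g_*=\infty$.

\medskip
{\bf Lemma 8.3.} {\it On the set $\mathcal U$ of even measurable functions $u$ with $0\le u\le\vp$, the functional $\CJ_g$ has a unique minimizer $u_g$. It is the only solution of (2.6) in $\mathcal U$, and it is continuous.}

\medskip
{\it Proof.} The functionals $(\int w^ju)^n$ are convex on $\mathcal U$. The second derivative of $(wu)^{*q}(0)$ in an even direction $v$ is
\[
\frac{q(q-1)}{2\pi}\int(\widehat{wu})^{q-2}(\widehat{wv})^2 .
\]
The Fourier transforms are real, so this is non-negative for even $q$. For odd $q$, use $|\widehat{wu}|\le V_1$, Plancherel's identity and $w^2\le\sup h_2/\vp$. In all cases we obtain
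\[
2g\,\CH''(u)[v,v]\ge-\frac g{g_*}\int\frac{v^2}\vp . \tag{8.6}
\]
Since $I''\ge1$ on $(0,1]$, the functional $\CJ_g$ is strictly convex on $\mathcal U$. The set $\mathcal U$ is closed, bounded and convex in $L^2(dx/\vp)$, and $\CJ_g$ is continuous on it. So there is a unique minimizer $u$.

The function $\tilde u=\vp\exp\{-2g\CH'(u)\}$ belongs to $\mathcal U$. The derivative of $\CJ_g$ at $u$ in the direction $\tilde u-u$ is $-\frac12\int(u-\tilde u)\log(u/\tilde u)$. This is negative, possibly $-\infty$, unless $u=\tilde u$. Thus $u$ solves (2.6).

Conversely, all directional derivatives vanish at a solution of (2.6), so such a solution is the minimizer by convexity. Finally, $\CH'(u)$ is continuous, because $wu$ is bounded and integrable. Hence so is $u$. $\Box$

\medskip
The next lemma shows that matrices which are not translation invariant do no better.

\medskip
{\bf Lemma 8.4.} {\it We have $\min_U\CJ_N(U)\to\CJ_g(u_g)$.}

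\medskip
{\it Proof.} Put $u=u_g$ and $U^0_{ij}=u_{ij}$. By convergence of Riemann sums, $\CJ_N(U^0)\to\CJ_g(u)$. For admissible $U$, put
\[
\mathcal L=\frac1{NR}\sum_{i,j}\CH'(u)_{ij}\,(U_{ij}-u_{ij}),\qquad
Q=\frac1{NR}\sum_{i,j}\frac{(U_{ij}-u_{ij})^2}{\vp_{ij}}=O(1).
\]
We claim that, uniformly in $U$,
\[
g\CH_N(U)\ge g\CH(u)+g\mathcal L-\frac g{4g_*}Q-o(1). \tag{8.7}
\]

For paths and trees we use Sidorenko's inequality \cite{Si}. It states that for a tree $F$ with $n$ edges and a symmetric $N\times N$ matrix $K$ with non-negative entries,
\[
\frac1N\hom(F,K)\ge\Big(\frac1N\sum_{i,j}K_{ij}\Big)^n .
\]
Now bound the convex function $y\mapsto y^n$ from below by its tangent at $\int wu$, or at $\int w^2u$ in the case of $\tilde K$. This gives the corresponding terms of $\CH(u)+\mathcal L$, up to $o(1)$.

For cycles, let $K_0$ correspond to $U^0$ and write
\[
\Tr K^q=\Tr K_0^q+q\Tr K_0^{q-1}(K-K_0)+\mathcal R .
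\]
For even $q$ we have $\mathcal R\ge0$, since $\Tr K^q$ is the $q$-th power of a Schatten norm and hence convex. For odd $q$, note that all matrices on the segment from $K_0$ to $K$ have row sums, and hence operator norms, at most $V_1+o(1)$. Taylor's formula gives
\[
g\frac RN|\mathcal R|\le g\binom q2(V_1+o(1))^{q-2}\,\frac RN\sum_{i,j}(K-K_0)_{ij}^2\le\frac g{4g_*}Q+o(1).
\]
Further, $(R/N)\Tr K_0^q\to(wu)^{*q}(0)$. By dominated convergence as in Lemma 3.1,
\[
\frac1{NR}\sum_{i,j}\Big|R\,(K_0^{q-1})_{ij}-\big((wu)^{*(q-1)}\big)_{ij}\Big|\,(h_1)_{ij}\to0 .
\]
So the linear term gives the cycle part of $\mathcal L$, up to a uniform $o(1)$. This proves (8.7).

By (2.6), $I'(u/\vp)=-2g\CH'(u)$. Using $I''\ge1$ again, we get
\[
\frac1{2NR}\sum_{i,j}\vp_{ij}I(U_{ij}/\vp_{ij})\ge\frac12\int\vp\,I(u/\vp)-g\mathcal L+\frac14Q-o(1).
\]
Adding (8.7) gives $\CJ_N(U)\ge\CJ_g(u)-o(1)$. $\Box$

\subsection{Proof of Theorem 2.3}

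Lemmas 8.2--8.4 prove (ii). They also prove (i), except for odd closed walks with $g\ge g_*$.

{\it Existence of the limit in the remaining case.} Let $\Psi(n)$ be the minimum of
\[
g\Tr K^q+\frac1{2R^2}\sum_{i,j\le n}\vp_{ij}I(U_{ij}/\vp_{ij})
\]
over admissible $n\times n$ matrices. Then $\min\CJ_N=(R/N)\Psi(N)$. Fix $L$ and put $n=\lfloor LR\rfloor$. As $R\to\infty$, $\Psi(n)$ converges to
\[
\Psi_L=\inf_t\Big\{g\int_{[0,L]^q}\prod_{i=1}^qh_1(x_i-x_{i+1})\,t(x_i,x_{i+1})\,dx
+\frac12\int_{[0,L]^2}\vp(x-y)I(t(x,y))\,dx\,dy\Big\},
\]
where $x_{q+1}=x_1$ and $t:[0,L]^2\to[0,1]$ is symmetric and measurable. Indeed, the ratios $U_{ij}/\vp_{ij}$ define a step function $t$ on the grid of mesh $1/R$. The two functionals then differ by $o(1)$ uniformly, because $h_1$ and $\vp$ are uniformly continuous on $[-L,L]$. Conversely, any $t$ is the $L^1$-limit of its averages over the cells of the grid.

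Cut $\{1,\dots,N\}$ into $\lfloor N/n\rfloor$ intervals of length $n$ and a remainder. Dropping the non-negative terms that are not contained in one of these intervals gives $\Psi(N)\ge\lfloor N/n\rfloor\Psi(n)$. For an upper bound, use the minimizer on each interval and put $U_{ij}=0$ elsewhere. Since $I(0)=1$ and $N/R\to\infty$, Lemma 8.2 gives
\[
\frac{\Psi_L}L\le\liminf f_N(g)\le\limsup f_N(g)\le\frac{\Psi_L}L+\frac12\int\min\{1,|x|/L\}\,\vp(x)\,dx .
\]
The last integral tends to zero as $L\to\infty$, and $0\le\Psi_L/L\le V_0/2$. So $f(g)$ exists and equals $\lim_{L\to\infty}\Psi_L/L$.

{\it Expansion at zero.} For $g,g'\in[0,g_*)$ we have
\[
f(g')\le\CJ_{g'}(u_g)=f(g)+(g'-g)\CH(u_g).
\]
Thus $f$ is concave, with bounded supergradient $\CH(u_g)$. Since $f(0)=0$,
\[
f(g)=\int_0^g\CH(u_t)\,dt . \tag{8.8}
\]
We show by induction on $n$ that, for small $g\ge0$ and uniformly on $\bR$,
\[
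u_g=\sum_{j<n}(-g)^jv_j+O(g^nw^{2n}\vp),\qquad v_j=O(w^{2j}\vp)\quad(j<n). \tag{8.9}
\]
For $n=0$ this is the bound $u_g\le\vp$. Assume (8.9) for some $n$. The multilinear maps that define $\CH'$ send functions bounded by any $h_m$ to functions of order $O(w^2)$. So $g\CH'(u_g)$ equals a polynomial in $g$, with no constant term and with coefficients $O(w^2)$, up to an error $O(g^{n+1}w^2)$. Insert this in (2.6), and use
\[
\Big|e^{-t}-\sum_{j\le n}\frac{(-t)^j}{j!}\Big|\le t^{n+1},\qquad t\ge0 .
\]
We get an expansion with error $O(g^{n+1}w^{2n+2}\vp)$, whose coefficients satisfy the recursion (2.3) with $z=-g$. This proves (8.9) for $n+1$. Relations (8.8), (8.9) and (2.3) give (2.7).

{\it Analyticity.} Let $w$ be bounded. The map
\[
(g,\Phi)\mapsto\Phi-2g\CH'(\vp e^{-\Phi})
\]
is analytic for $\Phi$ in the space of even functions in $L^\infty(\bR)$. Fix $g\in[0,g_*)$ and put $u=u_g$. The map vanishes at $\Phi=2g\CH'(u)$, and its derivative in $\Phi$ at this point is
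\[
\chi\mapsto\chi+2g\,\CH''(u)(u\chi).
\]
Here $\CH''(u)$ is regarded as an integral operator. Its kernel is symmetric and bounded, so the second term maps $L^2(u\,dx)$ boundedly into $L^\infty$.

By (8.6) and $u\le\vp$, the quadratic form of the derivative on even functions in $L^2(u\,dx)$ is at least $(1-g/g_*)\int u\chi^2$. So the derivative is invertible on that space. If the image of $\chi$ is bounded, then $\chi$ is bounded too, and hence the derivative is invertible on even functions in $L^\infty$.

The implicit function theorem gives an analytic branch $\Phi_{g'}$ for $g'$ near $g$. For $g'\in[0,g_*)$, the equation shows that $\Phi_{g'}\ge0$. So $\vp e^{-\Phi_{g'}}=u_{g'}$ by Lemma 8.3. By (8.8), $f|_{[0,g_*)}$ extends analytically to a neighbourhood of $g$. $\Box$

\end{document}
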